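\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cT{\mathcal T}
\def\cG{\mathcal G}

\begin{document}

\title{\Large\bf Exact risk of sparse multivariate regression\\ with any number of dependent responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint methods for sparse multivariate regression rest on the expectation that dependent responses help one another. We determine how much they help. For a Gaussian design, and randomly located coefficients of arbitrary sizes, a log-determinant minimization divides the coefficients into a part that can be recovered and a part that cannot. The optimal squared error is asymptotically the squared norm of the second part. The formula puts no restriction on the number of responses, and the error covariance may be dense and increasingly ill-conditioned. For well-conditioned errors with a sparse conditional graph, one penalized likelihood estimator attains the formula without knowing the coefficient sizes, the covariance or the graph. This yields the exact minimax risk. It also shows when the conditional variance of a response given the others is the effective noise level, and what replaces it otherwise.
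\end{abstract}

\section{Introduction}

When many responses are regressed on the same covariates, their errors are usually dependent, and the residuals of one regression carry information about the noise in another. Wang (2013) built a method on this observation, regressing each response on the covariates and on the initial residuals of the other responses. The limit theory there has the conditional error variance in place of the marginal one, under conditions that make every nonzero coefficient detectable. In general some coefficients are too small to be found. They stay in the residuals and weaken the help that those residuals can give, so that further coefficients are lost in other responses. The value of the dependence is therefore a property of the whole system of regressions.

Joint estimators were proposed by Rothman et al.\ (2010), Yin and Li (2011) and Lee and Liu (2012). Convergence rates were obtained by Cai et al.\ (2013) and Chen and Gu (2016), among others, but these do not identify the gain over separate regressions. Gains from correlated noise have been quantified in other models, such as a pooled model with one coefficient vector (Jain and Tewari, 2015) and an equicorrelated sequence model (Kotekal and Gao, 2023). The closest exact results concern one response, with $n$ observations, $p$ covariates and $d$ nonzero coefficients. The minimax risk is asymptotic to $2\sigma^2d\log(p/d)/n$ when $d\log(p/d)/n\to0$ (Su and Cand\`es, 2016; Guo et al., 2024). Following Gamarnik and Zadik (2017), Reeves et al.\ (2019) proved an all-or-nothing transition for binary coefficients, when $d\le p^{1/2-c}$ and the signal is strong. Reeves and Pfister (2016) found the Bayes risk when $d$, $n$ and $p$ are proportional. We know of no exact risk formula for a growing number of dependent responses.

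We give such a formula for any number $q$ of responses, together with an adaptive estimator that attains it. Its form is suggested by the theory of multiple-access channels (Tse and Hanly, 1998; Steinberg, 1998), which Jin et al.\ (2011) connected to support recovery. That theory treats a fixed number of users with independent codebooks. Here all responses share one design. It has only $np$ random entries, while the relevant exponents can be of order $nq$, and this obstructs the usual moment calculations over the design when $q$ is large. Our main tool, Lemma \ref{lem:key}, instead fixes the design. It writes the law of each coefficient's contribution as a Gaussian law plus a remainder with small Fourier transform, and controls the remainders by interpolation. The splitting is in the spirit of the transference argument of Green (2005). We also use the coding view of penalized likelihood of Barron and Cover (1991), and the area argument as applied by Reeves et al.\ (2019).

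Section 2 introduces the model and the formula, and Section 3 defines the estimator. The theorems are stated in Section 4 and evaluated on examples in Section 5. Section 6 discusses their scope. The theorems are proved in the Appendix.

\section{Preliminaries}

We observe $X\in\R^{n\times p}$ and
\begin{equation}
Y=XB+E\in\R^{n\times q},
\end{equation}
where $X$, $B$ and $E$ are independent. The rows of $X$ are independent $N_p(0,\Psi)$ with $\Psi_{jj}=1$, and the rows of $E$ are independent $N_q(0,\Sigma)$. The nonzero entries of $\Omega=\Sigma^{-1}=(\omega_{kl})$ define the conditional graph. The $k$-th error has marginal variance $\sigma_{kk}$ and conditional variance $1/\omega_{kk}$. We write $x^j$ for the $j$-th column of $X$, and $\phi_T$ for the density of a matrix with independent $N_q(0,T)$ rows. Put
$$
L=\log(p/d),\qquad \delta=2dL/n .
$$

The responses are divided into known groups of size at most $w$. A \emph{template} is any fixed $p\times q$ matrix with at most $d$ nonzero entries in each column. The matrix $B$ is obtained from the template by applying an independent, uniformly random signed permutation to the rows of each group's submatrix. There are two extreme cases.
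\begin{itemize}
\item If $w=1$, the responses have independent supports and signs, much as in the simulations of Wang (2013). The coefficient sizes are arbitrary.
\item If there is a single group, the supports may overlap in any way. When also $\Psi=I$, the randomization is no restriction. An estimator that is equivariant under signed permutations of the covariates has the same risk at the template as under the random $B$.
\end{itemize}

Call a nonzero row of a group's submatrix an \emph{effect}, and pad it with zeros to a vector in $\R^q$. For $w=1$, an effect is one nonzero coefficient. Let $(v_a)_{a\in\cA}$ be the effects of the template, so that $|\cA|\le dq$. Let $J_a$ and $\epsilon_a$ be their random positions and signs. For $M\subset\cA$, define
$$
B_M=\sum_{a\in M}\epsilon_ae_{J_a}v_a^T,\qquad D_M=\sum_{a\in M}v_av_a^T,\qquad \iota(M)=\tfrac12\log\det(I+\Omega D_M),
$$
where $e_j$ is a coordinate vector. Then $B=B_\cA$ and $\|B_M\|_F^2=\tr D_M$. For a real sample size $m>0$, let
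\begin{equation}
f_m(M)=m\,\iota(M)+L\,|\cA\setminus M|,\qquad F(m)=\min_{M\subset\cA}f_m(M).
\label{eq:F}
\end{equation}
The first term is the cost of treating the effects in $M$ as Gaussian noise. The second is the cost of locating the remaining effects.

Adding $a$ to $M$ increases $\iota$ by $\frac12\log\{1+v_a^T(\Sigma+D_M)^{-1}v_a\}$, which decreases as $M$ grows. So $\iota$ is submodular, and (\ref{eq:F}) can be solved in polynomial time. If $m\le m'$, and $M$ and $M'$ minimize $f_m$ and $f_{m'}$, then
$$
\iota(M\cup M')-\iota(M)\le\iota(M')-\iota(M\cap M')\le L|M'\setminus M|/m'\le L|M'\setminus M|/m .
$$
Hence $M\cup M'$ also minimizes $f_m$. It follows that $f_m$ has a largest minimizer $M(m)$, and that $M(m)$ shrinks as $m$ grows. We call its elements \emph{hidden} and define the nonincreasing function
\begin{equation}
R(m)=\sum_{a\in M(m)}\|v_a\|^2 .
\end{equation}

The hidden set obeys a threshold rule. Let $T=\Sigma+D_{M(n)}$ and $x=v_a^TT^{-1}v_a$. Removing a hidden $a$ from $M(n)$ gives $-\log(1-x)\le2L/n$, and adding any other $a$ gives $\log(1+x)>2L/n$. So $a$ is hidden exactly when $x\le2L/n$. For $w=1$, a coefficient $\beta_{jk}$ is therefore hidden exactly when
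\begin{equation}
\beta_{jk}^2\le\frac{2\tau_k\log(p/d)}{n},\qquad \tau_k=\frac1{[(\Sigma+D_{M(n)})^{-1}]_{kk}} .
\label{eq:tau}
\end{equation}
Here $\tau_k$ is the conditional variance of the $k$-th error after every error has absorbed its own hidden signal. Rule (\ref{eq:tau}) can have several self-consistent solutions, and (\ref{eq:F}) selects among them.

\section{Proposed methodology}

The residual covariance of an optimal fit should be $\Sigma+D_{M(n)}$ and not $\Sigma$. Its inverse need not be sparse even when $\Omega$ is. We therefore fit a working covariance of the form $\Sigma'+D'$.

Fix $\kappa\ge1$, a lower bound $\lambda\le1$ on the eigenvalues of $\Sigma$, and a small $\theta>0$. These are specified in Section 4. Let $h=(\lambda/n)^{1/2}$. Let $\cB$ be the set of matrices in $(h\mathbb Z)^{p\times q}$ whose columns have at most $d$ nonzero entries and squared norm at most $\kappa$. Write $N(B')$ for the number of effects of $B'$.

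To define the working covariances, consider all pairs of a covariance $\Sigma'$ and a template such that
$$
\kappa^{-1}I\preceq\Sigma'\preceq\Sigma'+D'\preceq\kappa I,
$$
where $D'=\sum_av'_av_a'^T$ is formed from that template. Require also that $\Sigma'^{-1}$ has at most $q\Delta$ nonzero entries or, if $\Sigma$ is known, that $\Sigma'=\Sigma$. Move the nonzero rows of each group to the top. Round the template toward zero on the grid $h\mathbb Z$, and round $\Sigma'^{-1}$ toward zero on the grid $(nq)^{-1}\mathbb Z$. Keep one original pair for each rounded value that occurs, and let $\cT$ be the finite set of the corresponding matrices $\Sigma'+D'$.

Using only the first $m$ observations, we solve
\begin{equation}
\min_{B'\in\cB,\;T'\in\cT}\ \frac m2\log\det T'+\frac12\tr\big\{(Y-XB')(T'^{-1}-\theta^2I)(Y-XB')^T\big\}+L\,N(B').
\label{eq:est}
\end{equation}

\begin{center}
\begin{minipage}{0.85\textwidth}
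\hrule\medskip
{\it Algorithm 1}:\\
{\it Step 1.} For each integer $m\in[(1-\theta)n,n]$, solve (\ref{eq:est}) for $\widehat B_m$.\\
{\it Step 2.} Return the average $\widehat B$ of these matrices.
\medskip\hrule
\end{minipage}
\end{center}

Among fits of nearly equal penalized likelihood, the term $-\theta^2I$ favors the one with the larger residuals, which excludes spurious fits. Averaging over $m$ protects against a sample size at which $R$ drops abruptly. The minimizer in (\ref{eq:est}) is almost surely unique, so $\widehat B$ is equivariant in the sense of Section 2. The search is exhaustive, and the algorithm serves to show what is statistically attainable.

\section{Asymptotic properties}

All parameters may vary with $n$, except for the constant $\kappa$. We use the following conditions.
\begin{enumerate}
\item[(A1)] $\kappa^{-1}I\preceq\Psi\preceq\kappa I$.
\item[(A2)] $\Sigma\succeq\lambda I$ and $\Sigma+D_\cA\preceq\kappa I$.
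\item[(A3)] $\delta\le\kappa$, and there is $\Lambda\ge1$ such that $\log\{wn\log p/(d\lambda)\}\le\Lambda=o(L)$.
\item[(A4)] $\lambda=1/\kappa$. Either $\Sigma$ is known, or $\Omega$ has at most $q\Delta$ nonzero entries and $\Delta\log(nq)\le d\Lambda$.
\end{enumerate}
Set $\theta=(\Lambda/L)^{1/8}$, which tends to zero. The constants $C$ and $c$ depend only on $\kappa$, and all bounds hold for sufficiently large $n$.

The matrix $\Sigma+D_\cA$ in (A2) is the covariance of the response vector. Condition (A3) covers two main regimes. One is $n\asymp d\log(p/d)$ with $d\le p^{1-c}$, where $w$ and $1/\lambda$ may be $p^{o(1)}$. The other has $p$ exponential in a power of $n$, with any $d=O(n/\log p)$, where $w$ and $1/\lambda$ may be any powers of $n$. Conditions (A1)--(A3) do not involve $q$, the graph, or a minimum signal size. Condition (A4) is used only for adaptation. Since $\Lambda$ can be enlarged, its sparsity requirement amounts to $\Delta\log(nq)=o(d\log(p/d))$.

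\begin{theorem}\label{thm:info}
(Mutual information) Under (A1)--(A3),
$$
\big|I(B;Y\mid X)-F(n)\big|\le C\theta^4dqL .
$$
\end{theorem}

\begin{theorem}\label{thm:risk}
(Exact risk) Under (A1)--(A3),
$$
R\big((1+\theta)n\big)-C\theta^{3}q\delta\ \le\ \inf_{\widetilde B}\E\|\widetilde B-B\|_F^2\ \le\ R\big((1-\theta)n\big)+C\theta^{1/2}q\delta ,
$$
where the infimum is over all estimators, which may use the template, $\Sigma$ and $\Psi$.
\end{theorem}

\begin{theorem}\label{thm:adapt}
(Adaptation) Under (A1)--(A4), Algorithm 1 satisfies
$$
\E\|\widehat B-B\|_F^2\le R\big((1-\theta)n\big)+C\theta^{1/2}q\delta ,
$$
uniformly over the templates and the matrices $\Sigma$ and $\Psi$ allowed by these conditions.
\end{theorem}

The usual rate for this problem is $q\delta=2dq\log(p/d)/n$, so the remainders are of smaller order. The two sides of Theorem \ref{thm:risk} differ by $o(q\delta)$ unless $R$ falls by order $q\delta$ within a relative distance $\theta$ of $n$. Such a fall is a phase transition, and Section 5 gives an example. Since $R$ is monotone and of order at most $q\delta$, this affects a vanishing fraction of the sample sizes in $[n,2n]$. For the worst template there are no exceptional sample sizes.

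\begin{corollary}\label{cor}
(Minimax risk) Assume (A1)--(A4) and fix $\Sigma$. Let $V$ be the supremum of $R(n)$ over the templates satisfying (A2). The minimax risk over these templates is $V+o(q\delta)$, and Algorithm 1 attains it. If $w=1$ and $\kappa\ge e^\delta\lambda_{\max}(\Sigma)$, then
\begin{equation}
V=\max\big\{\tr D:\ \det(\Sigma+D)\le e^{\delta|S|}\det(\Sigma+D^{(S)})\ \text{ for all }S\subset\{1,\dots,q\}\big\},
\label{eq:V}
\end{equation}
where $D\succeq0$ is diagonal and $D^{(S)}$ is $D$ with the entries in $S$ set to zero. In this case
\begin{equation}
(e^\delta-1)\sum_k\frac1{\omega_{kk}}\ \le\ V\ \le\ (e^\delta-1)\sum_k\sigma_{kk},
\label{eq:between}
\end{equation}
with both inequalities strict unless $\Sigma$ is diagonal, and $V=\{1+O(\delta)\}\,\delta\sum_k1/\omega_{kk}$.
\end{corollary}

By the case $q=1$, the right side of (\ref{eq:between}) is the minimax risk of separate regressions. The left side would be the minimax risk if each regression could observe the other responses' errors. So for independent supports and well-conditioned errors, the conditional variance used by Wang (2013) is exactly the effective noise level when $\delta\to0$. When $\delta$ is of constant order, only part of that gain is available.

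\section{Examples}

Take $w=1$, and give each response $d$ coefficients of square $b/d$. Suppose that $\Sigma$ is invariant under a transitive group of permutations. The largest minimizer in (\ref{eq:F}) shares this symmetry, so it is either empty or all of $\cA$. Thus $R(m)=qb$ for $m\le n^*$ and $R(m)=0$ for $m>n^*$, where
\begin{equation}
n^*=\frac{2d\log(p/d)}{q^{-1}\log\det(I+b\,\Omega)} .
\label{eq:nstar}
\end{equation}
For fixed $b$, all $q$ regressions pass together from no recovery to almost full recovery at $n^*$. The threshold depends on the whole spectrum of $\Sigma$.

\emph{A cycle.} Let $\omega_{kk}=(1+\rho^2)/(1-\rho^2)$ and $\omega_{k,k\pm1}=-\rho/(1-\rho^2)$, with indices modulo $q$. As $q\to\infty$, the marginal variances tend to one. The denominator in (\ref{eq:nstar}) tends to $\log\{(\alpha+\sqrt{\alpha^2-4\gamma^2})/2\}$, where $\alpha=1+b\omega_{kk}$ and $\gamma=b\omega_{k,k+1}$. For $b=1$ and $\rho=0.9$, this gives $n^*\approx0.99\,dL$. Separate regressions need about $2.89\,dL$ observations, while the conditional variance would predict $0.85\,dL$.

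\emph{Errors that nearly sum to zero.} Let $\Sigma=I-(1-q^{-2})\mathbf 1\mathbf 1^T/q$ and $b=\delta/2$. Suppose that $\delta\le1$, $q\to\infty$ and $\log q=o(\min(L,q\delta))$. Every conditional variance is at most $1/q$, so the left side of (\ref{eq:between}) is at most $2\delta$. However, $\log\det(I+b\Omega)\le q\delta/2+\log(1+q^2)$, which gives $n^*\ge(2-o(1))n$. By Theorem \ref{thm:risk}, no estimator improves asymptotically on the risk $q\delta/2$ of the zero estimator. For ill-conditioned errors, the conditional variance can thus be too optimistic by a factor of order $q$, even when $\delta\to0$.

\emph{Shared supports.} Let $q=2$, with unit error variances, correlation $\rho>0$ and $\kappa$ large. For independent supports, the constraint $S=\{1,2\}$ in (\ref{eq:V}) gives $V\le(e^{2\delta}-1)(1-\rho^2)$. For a single group, take $d$ equal effects along $(1,1)^T$ with total squared norm $(e^\delta-1)(1+\rho)$. They are all hidden, so $V$ is at least this large. As $\rho$ approaches one, dependence removes nearly all of the minimax risk in the first case and nearly none of it in the second.

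\section{Summary}

The gain from dependent errors in sparse multivariate regression is determined by the minimization (\ref{eq:F}), however many responses there are. Under (A4), the whole gain can be realized without prior knowledge of the graph. The results concern estimation of $B$ and do not assert that the graph is recovered. They assume Gaussian designs and $n\le d(p/d)^{o(1)}$, and they allow arbitrary overlap of supports only within groups of size $(p/d)^{o(1)}$. The remainders decay slowly. We leave open how much of the gain is attainable in polynomial time. A computational gap is already suspected for one response (Gamarnik and Zadik, 2017).

\section*{Appendix}

Write $H=dqL=nq\delta/2$, so that $dq\le dq\Lambda=\theta^8H$. By (A3), we may assume that $\theta$ is small, $8d\le n$, $2n\le p$, $2dw\le p$ and $\theta^2n\ge1$. Extend the sample to $2n$ observations with the same $B$. In an argument at sample size $m$, the symbols $X$, $Y$, $E$ and $x^j$ refer to the first $m$ rows.

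Since $F(m)\le f_m(\emptyset)\le H$, and $\tr D_M\le\kappa\tr\{(\Sigma+D_M)^{-1}D_M\}\le2\kappa\,\iota(M)$ for every $M$,
\begin{equation}
\iota(M(m))\le H/m,\qquad R(m)\le2\kappa H/m .
\label{eq:size}
\end{equation}

\noindent{\bf Proof of Theorem \ref{thm:info}:} We first count the elements of $\cB$. Within one group, summing $e^{-Lt}$ over all sets of $t$ occupied rows gives $\sum_t\binom pt(d/p)^t\le e^d$. At most $dw$ rows are occupied, so each column then has at most $(ew)^d$ possible supports. On each support it has at most $(Cn/(d\lambda))^{d/2}$ possible values, by the volume bound for lattice points in a ball. Hence
\begin{equation}
\sum_{B'\in\cB}e^{-LN(B')}\le e^{C_1dq\Lambda}.
\label{eq:kraft}
\end{equation}

Fix an integer $m\le n$, and let $M=M(m)$ and $T=\Sigma+D_M$. Let $\Xi\in\cB$ be $B_{\cA\setminus M}$ rounded toward zero. Put $Z=Y-X\Xi$ and $\chi=\|X\|_F^2/p$. The signs are independent, rounding is an odd map, and each position is uniform. Therefore
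\begin{equation}
\E(Z^TZ\mid X)=m\Sigma+\chi(D_M+D_{\rm err}),\qquad D_{\rm err}\succeq0,\quad\tr D_{\rm err}\le dq\lambda/n .
\label{eq:mom}
\end{equation}
Let $\KL(T,T_0)$ be the Kullback--Leibler divergence of $N_q(0,T)$ from $N_q(0,T_0)$. By (\ref{eq:mom}),
$$
\E\Big[\log\frac{\phi_\Sigma(E)}{\phi_{T_0}(Z)}\,\Big|\,X\Big]=m\iota(M)+m\KL(T,T_0)+\frac{\chi-m}2\tr(T_0^{-1}D_M)+\frac\chi2\tr(T_0^{-1}D_{\rm err}).
$$
Also $N(\Xi)\le|\cA\setminus M|$. So whenever $T_0\succeq\lambda I$ and $T_0\succeq\kappa^{-2}T$,
\begin{equation}
\E\Big[\log\frac{\phi_\Sigma(E)}{\phi_{T_0}(Z)}+LN(\Xi)\,\Big|\,X\Big]\le F(m)+m\KL(T,T_0)+Cdq(1+|\chi-m|).
\label{eq:code}
\end{equation}
Here $\E|\chi-m|\le(2m\tr\Psi^2)^{1/2}/p\le C$.

Now take $m=n$. We have $I(B;Y\mid X)\le\E\log\{\phi_\Sigma(E)/g(Y)\}$ for every $g\ge0$ that may depend on $X$ and has $\int g\le1$. Equality holds when $g$ is the conditional density of $Y$ given $X$. By (\ref{eq:kraft}), we may choose
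$$
g(y)=e^{-C_1dq\Lambda}\sum_{B'\in\cB}e^{-LN(B')}\phi_T(y-XB').
$$
Keeping only the term $B'=\Xi$, and using (\ref{eq:code}) with $T_0=T$, gives $I(B;Y\mid X)\le F(n)+Cdq\Lambda$.

For the reverse bound, let $g$ be the conditional density. On the event $\cG$ of Lemma \ref{lem:design} below, Lemma \ref{lem:key} and Jensen's inequality show that the information given $X$ is at least $F(n)-C\theta^4H$. Off $\cG$ it is nonnegative, and $F(n)P(\cG^c)\le4He^{-n}\le C\theta^4H$. \hfill$\square$

\begin{lemma}\label{lem:design}
Let $\eta=\lambda/(8\kappa n)$. There is an event $\cG$, depending only on the $2n\times p$ design, such that $P(\cG^c)\le4e^{-n}$ and the following hold on $\cG$.
\begin{enumerate}
\item[(i)] For every $m\le2n$ and $\xi\in\R^m$,
$$
e^{-\eta\|\xi\|^2/2}\,\Big|\frac1p\sum_{j=1}^p\cos(\xi^Tx^j)-e^{-\|\xi\|^2/2}\Big|\le\varrho:=Ce^{(\Lambda-L)/2}.
$$
\item[(ii)] For every $m\in[n/2,2n]$ and every $u\in\R^p$ with at most $2d$ nonzero entries, $\|Xu\|^2\ge cn\|u\|^2$.
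\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:design}:} For (i) it suffices to take $m=2n$, since $\xi$ can be padded with zeros. We use the following case of Theorem 1 of Chen et al.\ (2015). If standard Gaussian vectors $x^1,\dots,x^p$ are jointly Gaussian with joint covariance at most $\kappa I$, then $\E\prod_jg_j(x^j)\le\prod_j\{\E g_j(x^j)^\kappa\}^{1/\kappa}$ for all measurable $g_j\ge0$. By (A1), this applies to the columns of $X$. Together with Hoeffding's lemma, it shows that for fixed $\xi$ the absolute difference in (i) exceeds $t$ with probability at most $2e^{-pt^2/(2\kappa)}$.

Outside the ball of radius $(2\log p/\eta)^{1/2}$, the left side of (i) is at most $2/p$. With probability at least $1-e^{-n}$ we have $\|X\|_F^2\le Cnp$, and then the difference is $C\sqrt n$-Lipschitz in $\xi$. The ball has a net of mesh $1/(p\sqrt n)$ with at most $(p/\eta)^{Cn}$ points. By a union bound, except with a further probability $e^{-n}$, the left side of (i) is everywhere at most $C\{n\log(p/\eta)/p\}^{1/2}$. This is at most $\varrho$, because $\log(p/\eta)\le C\lambda^{-1}\log p$.

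For (ii) it suffices to take $m=\lceil n/2\rceil$. There are at most $e^{Cn}$ supports of size $2d$, since $\delta\le\kappa$. By Gaussian concentration of the operator norm, with probability at least $1-e^{-n}$ all the corresponding submatrices have norm at most $C\sqrt n$. For each support, take a $(t/C)$-net of its unit sphere with at most $(3C/t)^{2d}$ points. A fixed unit vector satisfies $P(\|Xu\|\le2t\sqrt n)\le(Ct)^{n/2}$ for small $t$. Since $2d\le n/4$, the union bound $e^{Cn}(3C/t)^{2d}(Ct)^{n/2}$ is at most $e^{-n}$ for a small constant $t$. This proves (ii) with $c=t^2$. \hfill$\square$

\begin{lemma}\label{lem:key}
Fix a design in $\cG$ and an integer $m\le2n$. Let $(u_a)_{a\in\cA'}$ be at most $dq$ vectors in $\R^q$ with $\sum_au_au_a^T\preceq2\kappa I$. Form $D^u_M$, $\iota^u$, $f^u_m$ and $F^u$ from them as in Section 2. Let $(J_a,\epsilon_a)_{a\in\cA'}$ be independent of $E$, with law at most $2^{dq}$ times the uniform law on $(\{1,\dots,p\}\times\{\pm1\})^{\cA'}$. Put $Y^u=\sum_a\epsilon_ax^{J_a}u_a^T+E$ and $s=\theta^4$. Then for every $g\ge0$ with $\int g\le1$,
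$$
\frac1s\log\E\Big\{\frac{g(Y^u)}{\phi_\Sigma(E)}\Big\}^s\le-F^u(m)+C\theta^4H .
$$
\end{lemma}

The positions and signs in our model satisfy this hypothesis, also after conditioning on some of them. Their law is the uniform law conditioned on there being no collision within a group, an event of probability at least $(1-dw/p)^{dq}\ge2^{-dq}$.

\medskip
\noindent{\bf Proof of Lemma \ref{lem:key}:} At the cost of a factor $2^{dq}$, assume that the pairs $(J_a,\epsilon_a)$ are independent and uniform. Let $\Pi$ be the law of $Y^u-E$, and let $r=1/(1-s)$. Norms below are Lebesgue norms on $\R^{m\times q}$. Since $\phi_\Sigma^{1-s}=\phi_{r\Sigma}/\|\phi_{r\Sigma}\|_r$, H\"older's inequality gives
\begin{equation}
\E\Big\{\frac{g(Y^u)}{\phi_\Sigma(E)}\Big\}^s=\int g^s\,(\Pi*\phi_\Sigma^{1-s})\le\frac{\|\Pi*\phi_{r\Sigma}\|_r}{\|\phi_{r\Sigma}\|_r}.
\label{eq:holder}
\end{equation}

Let $z\sim N_m(0,I)$ be independent of everything else. Let $\mu_a$ be the law of $(\epsilon_ax^{J_a}+\sqrt\eta\,z)u_a^T$, let $\gamma_a$ be the law of $\sqrt{1+\eta}\,zu_a^T$, and put $\nu_a=\mu_a-\gamma_a$. The modulus of the Fourier transform of $\nu_a$ at $\Theta\in\R^{m\times q}$ is the left side of Lemma \ref{lem:design}(i) at $\xi=\Theta u_a$. Convolution with $\nu_a$ therefore has operator norm at most $\varrho$ on $L^2$. It has norm at most $2$ on $L^1$. Since $1/r=(1-2s)+2s/2$, the Riesz--Thorin theorem bounds its norm on $L^r$ by $2\varrho^{2s}$.

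The choice of $\eta$ ensures that $\eta D^u_{\cA'}\preceq\Sigma/(2m)$. We can thus take the smoothing in the $\mu_a$ out of the noise, and expand each $\mu_a=\gamma_a+\nu_a$:
$$
\Pi*\phi_{r\Sigma}=\Big(\mathop{*}_{a\in\cA'}\mu_a\Big)*\phi_{r\Sigma-\eta D^u_{\cA'}}=\sum_{M\subset\cA'}\Big(\mathop{*}_{a\notin M}\nu_a\Big)*\phi_{T_M},
$$
where
$$
T_M=r\Sigma-\eta D^u_{\cA'}+(1+\eta)D^u_M\succeq\Big(1-\frac1{2m}\Big)(r\Sigma+D^u_M).
$$
The norm $\|\phi_T\|_r$ is proportional to $(\det T)^{-ms/2}$. Moreover $(1-1/(2m))^m\ge1/2$, and $\log(1+(1-s)x)\ge(1-s)\log(1+x)$ for $x\ge0$. Hence
$$
\|\phi_{T_M}\|_r/\|\phi_{r\Sigma}\|_r\le2^q\exp\{-s(1-s)m\,\iota^u(M)\}.
$$
By the triangle inequality, and because $\log\varrho^{-2}\ge L-C\Lambda$, the right side of (\ref{eq:holder}) is at most
$$
2^q\sum_{M\subset\cA'}(2\varrho^{2s})^{|\cA'\setminus M|}e^{-s(1-s)m\iota^u(M)}\le6^{dq}\exp\big\{-s(1-s)F^u(m)+Csdq\Lambda\big\}.
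$$
Restore the factor $2^{dq}$, take logarithms and divide by $s$. The lemma follows because $dq/s$, $sF^u(m)$ and $dq\Lambda$ are each at most $\theta^4H$. \hfill$\square$

\medskip
\noindent{\bf Proof of the lower bound in Theorem \ref{thm:risk}:} Let $m=\lfloor(1+\theta)n\rfloor$, $M=M(m)$ and $T=\Sigma+D_M$. Reveal $\mathcal F=(J_a,\epsilon_a)_{a\notin M}$ to the estimator, which can only lower the risk. Conditionally on $\mathcal F$, apply Lemma \ref{lem:key} to the effects in $M$, with $g$ the conditional density of $XB_M+E$. Since $M$ minimizes $f_m$, these effects have $F^u(m)=m\iota(M)$. As in the proof of Theorem \ref{thm:info},
\begin{equation}
I(B;Y\mid X,\mathcal F)\ge m\iota(M)-C\theta^4H .
\label{eq:lowinfo}
\end{equation}

Let $\overline B$ be the conditional mean of $B_M$ given $\mathcal F$ and the first $n$ observations, and put $\Gamma=\E\,\overline B^T\Psi\overline B\succeq0$. We have $\E B_M^T\Psi B_M=D_M$, so by orthogonality $\E(B_M-\overline B)^T\Psi(B_M-\overline B)=D_M-\Gamma$.

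Apply the chain rule for entropy to the rows $y_i$ of $Y$, writing $x_i$ for the rows of $X$. For $i\le n$, the vector $y_i-B_{\cA\setminus M}^Tx_i$ has second moment $T$. For $i>n$, the row $x_i$ is independent of $(B,\overline B)$, so $y_i-(B_{\cA\setminus M}+\overline B)^Tx_i$ has second moment $T-\Gamma$. In both cases the subtracted term is determined by $X$, $\mathcal F$ and the earlier rows. The Gaussian law maximizes entropy for a given second moment, so
$$
I(B;Y\mid X,\mathcal F)\le m\iota(M)+\frac{m-n}2\log\det(I-T^{-1}\Gamma)\le m\iota(M)-\frac{m-n}{2\kappa}\tr\Gamma .
$$
Comparing with (\ref{eq:lowinfo}), and using $m-n\ge\theta n/2$ and (A1), we get $\E\|\overline B\|_F^2\le\kappa\tr\Gamma\le C\theta^3q\delta$. Every estimator has risk at least $\E\|B_M-\overline B\|_F^2=R(m)-\E\|\overline B\|_F^2$. Finally, $R(m)\ge R((1+\theta)n)$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:adapt} and of the upper bound in Theorem \ref{thm:risk}:} Fix an integer $m\in[(1-\theta)n,n]$. Let $M$, $T$, $\Xi$ and $Z$ be as in the proof of Theorem \ref{thm:info}. Put $W=B_{\cA\setminus M}$, $Z_0=Y-XW$ and $\|A\|_Q^2=\tr(AQA^T)$. Let $(\widehat B_m,\widehat T)$ minimize
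$$
\mathcal C(B',T')=-\log\phi_{T'}(Y-XB')+LN(B')-\tfrac12\theta^2\|Y-XB'\|_Q^2
$$
over $\cB\times\cT$. For Theorem \ref{thm:adapt}, take $Q=I$ and $\cT$ from Section 3, which gives (\ref{eq:est}). For Theorem \ref{thm:risk}, take $Q=T^{-1}$ and $\cT=\{T\}$. We show that a fit far from $W$ would describe a slightly perturbed data set more briefly than Lemma \ref{lem:key} allows.

\emph{Step 1: the working covariances.} In both cases $\log|\cT|\le Cdq\Lambda$, and some $T_0\in\cT$ meets the conditions of (\ref{eq:code}) with $m\KL(T,T_0)\le Cdq$. This is trivial for $\cT=\{T\}$.

For the set in Section 3, the count leading to (\ref{eq:kraft}) allows at most $e^{Cdq\Lambda}$ rounded templates. When $\Sigma$ is unknown, there are at most $(Cnq^3)^{q\Delta}\le e^{Cdq\Lambda}$ rounded precision matrices. Two pairs with the same rounding have precision matrices within $C/n$, and templates within $C(dq/n)^{1/2}$, in Frobenius norm. Their covariances and their group submatrices have bounded operator norms. So the representative $T_0$ of the pair formed by $\Sigma$ and the effects in $M$ satisfies $\|T-T_0\|_F^2\le Cdq/n$. Both matrices have spectrum in $[1/\kappa,\kappa]$, and hence $\KL(T,T_0)\le C\|T-T_0\|_F^2$.

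For $T'\in\cT$, put $P=P(T')=I-\theta^2QT'$. This is $I-\theta^2T'$ in the first case and $(1-\theta^2)I$ in the second. In both cases $P$ is symmetric, and
\begin{equation}
\|P\|\le1,\qquad PT^{-1}P\succeq(1-C_2\theta^2)T^{-1},\qquad QT'Q\preceq\kappa Q,\qquad Q\succeq\kappa^{-1}I .
\label{eq:P}
\end{equation}
In the first case, the second inequality follows from $\|T^{-1/2}T'u\|\le\kappa^2\|T^{-1/2}u\|$.

\emph{Step 2: a basic inequality.} For $T'\in\cT$, define
$$
Y_{T'}=Z_0+XWP,\qquad g_{T'}(y)=e^{-C_1dq\Lambda}\sum_{B'\in\cB}e^{-LN(B')}\phi_{T'}(y-XB'P).
$$
By (\ref{eq:kraft}), $\int g_{T'}\le1$. Let $U=X(\widehat B_m-W)$, so that $Y-X\widehat B_m=Z_0-U$. Then
$$
Y_{\widehat T}-X\widehat B_mP(\widehat T)=(Z_0-U)+\theta^2UQ\widehat T .
$$
By (\ref{eq:P}), the value of $-\log\phi_{\widehat T}$ at this matrix is at most
$$
-\log\phi_{\widehat T}(Z_0-U)+\theta^2\tr\{(Z_0-U)QU^T\}+\tfrac12\kappa\theta^4\|U\|_Q^2 .
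$$
The trace equals $\frac12(\|Z_0\|_Q^2-\|Z_0-U\|_Q^2-\|U\|_Q^2)$. Keeping one term of $g_{\widehat T}$ and using $\kappa\theta^2\le1/2$, we obtain
$$
-\log g_{\widehat T}(Y_{\widehat T})\le C_1dq\Lambda+\mathcal C(\widehat B_m,\widehat T)+\tfrac12\theta^2\|Z_0\|_Q^2-\tfrac14\theta^2\|U\|_Q^2 .
$$
Since $\mathcal C(\widehat B_m,\widehat T)\le\mathcal C(\Xi,T_0)$, it follows that
\begin{equation}
\begin{split}
\tfrac14\theta^2\|U\|_Q^2\le{}&\max_{T'\in\cT}\log\frac{g_{T'}(Y_{T'})}{\phi_\Sigma(E)}+\Big[\log\frac{\phi_\Sigma(E)}{\phi_{T_0}(Z)}+LN(\Xi)\Big]\\
&+\tfrac12\theta^2\big(\|Z_0\|_Q^2-\|Z\|_Q^2\big)+C_1dq\Lambda .
\end{split}
\label{eq:basic}
\end{equation}
Given $X$, the mean of the bracket is bounded by (\ref{eq:code}). The mean of the third term is nonpositive, by (\ref{eq:mom}) and $\E(Z_0^TZ_0\mid X)=m\Sigma+\chi D_M$.

\emph{Step 3: the perturbed data.} For fixed $T'$, we have $Y_{T'}=Y^u$ with $u_a=v_a$ for $a\in M$ and $u_a=Pv_a$ otherwise. These vectors satisfy $\sum_au_au_a^T\preceq2\kappa I$. Put
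$$
m'=(1-C_2\theta^2)m,\qquad\psi(t)=\iota(M(t)),\qquad j(m)=\psi(m')-\psi(m)\ge0 .
$$
We claim that
\begin{equation}
F^u(m)\ge F(m)-(m-m')\,j(m).
\label{eq:stable}
\end{equation}
The function $f^u_m$ is submodular and agrees with $f_m$ on subsets of $M$. So for any $M'\subset\cA$,
$$
f_m^u(M')\ge f^u_m(M'\cup M)+f_m(M'\cap M)-f_m(M)\ge f_m^u(M'\cup M).
$$
It is thus enough to consider the sets $M\cup A$ with $A\cap M=\emptyset$. For these, (\ref{eq:P}) and concavity of the logarithm give
$$
\iota^u(M\cup A)-\iota(M)=\tfrac12\log\det\big(I+D_A^{1/2}PT^{-1}PD_A^{1/2}\big)\ge(1-C_2\theta^2)\{\iota(M\cup A)-\iota(M)\}.
$$
Therefore $f^u_m(M\cup A)\ge F(m')+(m-m')\psi(m)$. On the other hand, $F(m)\le f_m(M(m'))=F(m')+(m-m')\psi(m')$. These two bounds prove (\ref{eq:stable}).

For any random variables $\zeta_{T'}$, Jensen's inequality gives $\E\max_{T'}\zeta_{T'}\le s^{-1}\log\sum_{T'}\E e^{s\zeta_{T'}}$. With $s=\theta^4$ we have $s^{-1}\log|\cT|\le C\theta^4H$. So on $\cG$, Lemma \ref{lem:key} and (\ref{eq:stable}) bound the conditional mean of the maximum in (\ref{eq:basic}) by
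$$
-F(m)+C\theta^2m\,j(m)+C\theta^4H .
$$

\emph{Step 4: the risk.} The term $-F(m)$ cancels the term $F(m)$ from (\ref{eq:code}). Integrating (\ref{eq:basic}) over $\cG$ gives
$$
\E(1_\cG\|U\|_Q^2)\le Cm\,j(m)+C\theta^2H .
$$
Each column of $\widehat B_m-W$ has at most $2d$ nonzero entries. By Lemma \ref{lem:design}(ii) and (\ref{eq:P}), $\|U\|_Q^2\ge cn\|\widehat B_m-W\|_F^2$ on $\cG$. Off $\cG$ we use $\|\widehat B_m-W\|_F^2\le4\kappa q$ and $e^{-n}\le1/n\le\theta^2\delta$. Hence
$$
\E\|\widehat B_m-W\|_F^2\le Cj(m)+C\theta^2q\delta .
$$

The function $\psi$ is nonincreasing, and $0\le\psi\le2q\delta$ on $[n/4,\infty)$ by (\ref{eq:size}). With $\ell=\lceil C_2\theta^2n\rceil$, we have $j(m)\le\psi(m-\ell)-\psi(m)$. The sum over the integers $m\in[(1-\theta)n,n]$ telescopes to at most $2\ell q\delta$. So the average of $j(m)$ is at most $C\theta q\delta$.

Finally, $\|W-B\|_F^2=R(m)\le R((1-\theta)n)$. For the average $\widehat B$ of the $\widehat B_m$, the inequalities of Minkowski and Jensen give
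$$
\big(\E\|\widehat B-B\|_F^2\big)^{1/2}\le R\big((1-\theta)n\big)^{1/2}+(C\theta q\delta)^{1/2}.
$$
Squaring and using (\ref{eq:size}) proves both upper bounds. \hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{cor}:} Let $V(m)$ be the supremum of $R(m)$ over templates. By Theorems \ref{thm:risk} and \ref{thm:adapt} and (\ref{eq:size}), the first claim follows once we show that $V((1+\theta)n)\ge(1-C\theta)V((1-\theta)n)$.

Take any template and let $M=M((1-\theta)n)$. Delete the effects outside $M$, and multiply the others by $\sqrt t$, where $t=1-C_3\theta$. Let $\iota'$ refer to the new template. For $A\subset M$,
$$
\iota'(M)-\iota'(M\setminus A)=\tfrac12\log\det\{I+(\Sigma/t+D_{M\setminus A})^{-1}D_A\}.
$$
With $\alpha=(1-t)/\kappa^2$, we have $\Sigma/t+D_{M\setminus A}\succeq(1+\alpha)(\Sigma+D_{M\setminus A})$. The eigenvalues of $(\Sigma+D_{M\setminus A})^{-1}D_A$ lie in $[0,\kappa^2]$. On that interval, $\log(1+x/(1+\alpha))\le(1-c\alpha)\log(1+x)$. So for a large constant $C_3$,
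$$
\iota'(M)-\iota'(M\setminus A)\le(1-c\alpha)\frac{L|A|}{(1-\theta)n}\le\frac{L|A|}{(1+\theta)n}.
$$
Every effect of the new template is therefore hidden at $(1+\theta)n$, as required.

Now let $w=1$. For any template, $D=D_{M(n)}$ is feasible in (\ref{eq:V}). To see this, remove from $M(n)$ the at most $d|S|$ effects on the responses in $S$.

Conversely, let $D$ be feasible. The constraint for $S=\{k\}$ reads
\begin{equation}
D_{kk}\le\frac{e^\delta-1}{[(\Sigma+D^{(\{k\})})^{-1}]_{kk}}\le(e^\delta-1)\sigma_{kk},
\label{eq:single}
\end{equation}
so $\Sigma+D\preceq\kappa I$. Give each response with $D_{kk}>0$ exactly $d$ coefficients of square $D_{kk}/d$. Then $f_n(M)$ is a concave function of the fractions of each response's effects that lie in $M$. Its minimum is attained at a vertex of the cube of fractions. Feasibility says that $M=\cA$ is a best vertex, so $R(n)=\tr D$. This proves (\ref{eq:V}).

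The upper bound in (\ref{eq:between}) follows from (\ref{eq:single}). The second inequality there is strict whenever the $k$-th error is correlated with another. Inequality (\ref{eq:single}) also gives $D\preceq C\delta\Sigma$, and hence $D_{kk}\le(1+C\delta)\delta/\omega_{kk}$.

For the lower bound, define $D_{kk}=(e^\delta-1)/[(\Sigma+D_{<k})^{-1}]_{kk}$ successively, where $D_{<k}$ keeps only the first $k-1$ entries. Each step raises the log-determinant by $\delta$, so $D$ is feasible by submodularity. Moreover $D_{kk}\ge(e^\delta-1)/\omega_{kk}$, with strict inequality if $\omega_{lk}\ne0$ for some $l<k$. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. {\it IEEE Trans. Inform. Theory} 37.

Cai, T., Li, H., Liu, W. and Xie, J. (2013). Covariate-adjusted precision matrix estimation with an application in genetical genomics. {\it Biometrika} 100.

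Chen, J. and Gu, Q. (2016). High dimensional multivariate regression and precision matrix estimation via nonconvex optimization. arXiv:1606.00832.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. {\it Adv. Math.} 280.

Gamarnik, D. and Zadik, I. (2017). High dimensional regression with binary coefficients. Estimating squared error and a phase transition. {\it COLT}.

Green, B. (2005). Roth's theorem in the primes. {\it Ann. of Math.} 161.

Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

Jain, P. and Tewari, A. (2015). Alternating minimization for regression problems with vector-valued outputs. {\it NeurIPS}.

Jin, Y., Kim, Y.-H. and Rao, B. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. {\it IEEE Trans. Inform. Theory} 57.

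Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

Lee, W. and Liu, Y. (2012). Simultaneous multiple response regression and inverse covariance matrix estimation via penalized Gaussian maximum likelihood. {\it J. Multivariate Anal.} 111.

Reeves, G. and Pfister, H. (2016). The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. {\it ISIT}.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Rothman, A., Levina, E. and Zhu, J. (2010). Sparse multivariate regression with covariance estimation. {\it J. Comput. Graph. Statist.} 19.

Steinberg, Y. (1998). Resolvability theory for the multiple-access channel. {\it IEEE Trans. Inform. Theory} 44.

Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. {\it Ann. Statist.} 44.

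Tse, D. and Hanly, S. (1998). Multiaccess fading channels, Part I. {\it IEEE Trans. Inform. Theory} 44.

Wang, J. (2013). Joint estimation of sparse multivariate regression and conditional graphical models. arXiv:1306.4410.

Yin, J. and Li, H. (2011). A sparse conditional Gaussian graphical model for analysis of genetical genomics data. {\it Ann. Appl. Stat.} 5.
}

\end{document}
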